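# Collaborative Learning with K Shared Models: The Worst-Case Gap to Personalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A system with $N$ heterogeneous clients can often afford only $K\ll N$ models. Ding & Wang (2022) showed that $K$ models approximate the personalized models of most clients when the collaboration graph has a good community structure. We determine how well any $K$ models can do when only the divergence between clients is bounded. For binary classification with VC dimension $d$, pairwise divergence at most $\Delta\leqslant 1$ and $K\leqslant N/2$, the optimal worst-case gap to the personalized models is, up to universal constants,
$$\Delta\cdot\min\Big\{1,\ \frac{d\,\ln (N/(K\Delta))}{\ln N}\Big\},$$
where the shared models may lie outside the hypothesis space. The lower bound holds with unlimited noise-free data and affects all but $1.2\sqrt{KN}$ clients. The upper bound allows arbitrary label noise and covers every client. It is also attained in expectation by a randomized merging of trained models that needs no further data. The merging is not computationally efficient.

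## 1 Introduction

When data are spread over many clients with different distributions, a single centralized model may serve some of them poorly, and one personalized model per client may be too expensive. Ding & Wang (2022) proposed an intermediate solution. They compute each client's optimal weights over all samples, group the clients whose weights are similar, and train one model for each of $K$ groups. Their Theorems 3 and 4 bound the gap between the risk bounds of a group's model and of a client's personalized model. The bounds depend on the community structure of the weights, and they exclude a set of *bad clients*.

This leaves open how small the gap can be made by any method. If the pairwise divergences are at most $\Delta$, one model has gap at most $2\Delta$ and $N$ models have gap zero. We determine the worst-case gap between these extremes, for binary classification and $K\leqslant N/2$, up to universal constants in all four parameters $N,K,d,\Delta$. Three consequences follow.

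- In the worst case, $K\leqslant N^{1-1/d}$ models are no better than one centralized model, up to a constant factor. This remains true if most clients may be declared bad, provided $K\leqslant N/8$.
- Merely halving the number of models costs $\Theta(\Delta\min\{1,d\ln(2/\Delta)/\ln N\})$ in the worst case.
- This cost tends to zero as $N$ grows. A sufficiently large population therefore always contains clients that can share a model, even if it has no clusters. The shared model must in general lie outside the hypothesis space.

## 2 Related Work

Blum et al. (2017) introduced collaborative PAC learning. Mansour et al. (2020) and Ghosh et al. (2020) trained one model per cluster of clients. Deng & Qiao (2024) bounded the sample complexity under the assumption that a few classifiers serve all clients. Even et al. (2022), Hanneke & Kpotufe (2022) and Chakraborty & Maity (2026) proved lower bounds caused by limited samples or unknown similarities. Our lower bound is caused by the number of models alone. Guo et al. (2026) bounded the average gap of $K$ models by $(1-K/N)\Delta_{het}$, where $\Delta_{het}$ is the largest excess risk of one client's optimal model on another client. For $K\leqslant N/2$ this bound is at least $\Delta_{het}/2$. Our Theorem 3 applies with $\Delta=\Delta_{het}$ and, by leaving the hypothesis space, gives every client a gap that can be $o(\Delta_{het})$.

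Serving many hypotheses with few models is related to the representations of Beimel et al. (2013), which Feldman & Xiao (2014) connected to one-way communication. There $\log_2K$ is the message length. Kremer et al. (1999) showed that $O(d)$ bits give constant error when all clients have the same marginal distribution. Jain & Zhang (2008) extended this to $O(d(I+1))$ bits, where $I$ is the mutual information between client and instance. Since $I$ can be as large as $\log_2N$, this gives no saving over $K=N$ in general. Lower bounds of order $\log N$ bits are known for thresholds (Miltersen et al., 1998) and for lines over a finite field (Aaronson, 2004; Feldman & Xiao, 2014). Our problem requires the order of the difference $\log N-\log K$, which is a finer quantity.

Our hard instances combine the tree structure of the threshold example with the linear structure of the finite-field example. We also borrow the packing bound of Haussler (1995), the binary-counter schedule of Bentley & Saxe (1980), and the minimax principle of Yao (1977).

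## 3 Preliminaries

There are $N$ clients with distributions $\mathcal D_1,\dots,\mathcal D_N$ on $\mathcal X\times\{0,1\}$. A *model* is any measurable map $f:\mathcal X\to\{0,1\}$. Its risk is $\mathcal L_{\mathcal D}(f)=\Pr_{\mathcal D}[f(x)\ne y]$, and we write $\mathcal L_i$ for $\mathcal L_{\mathcal D_i}$. The hypothesis space $\mathcal H$ has VC dimension at most $d$, where $d\geqslant1$. The divergence between two clients is
$$d_{\mathcal H}(\mathcal D_i,\mathcal D_j)=\sup_{h\in\mathcal H}|\mathcal L_i(h)-\mathcal L_j(h)|.$$

Suppose client $j$ has $m_j$ independent examples, and let $M=\sum_j m_j$. For $\boldsymbol\alpha$ in the simplex, let $\hat h_{\boldsymbol\alpha}\in\mathcal H$ minimize the $\boldsymbol\alpha$-weighted empirical risk. Theorem 1 of Ding & Wang (2022), a bound of the type given by Ben-David et al. (2010), states that for fixed $i$ and $\boldsymbol\alpha$, with probability at least $1-\delta$,
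$$\mathcal L_i(\hat h_{\boldsymbol\alpha})-\inf_{h\in\mathcal H}\mathcal L_i(h)\leqslant \mathrm{upp}_i(\boldsymbol\alpha):=2\sum_j\alpha_jd_{\mathcal H}(\mathcal D_i,\mathcal D_j)+2\lambda\sqrt{\sum_j\frac{\alpha_j^2}{m_j}},\tag{1}$$
where $\lambda=\sqrt{8(d\log(2M)+\log(8/\delta))}$. Their personalized model is $\hat h_{\boldsymbol\alpha_i^\star}$, where $\boldsymbol\alpha_i^\star$ minimizes $\mathrm{upp}_i$.

We allow any $h_1,\dots,h_N\in\mathcal H$ as personalized models and define
$$\mathrm{Gap}(N,K,d,\Delta)=\sup\ \inf_{f_1,\dots,f_K}\ \max_{i}\Big[\min_{k}\mathcal L_i(f_k)-\mathcal L_i(h_i)\Big].$$
The supremum is over $\mathcal X$, $\mathcal H$, the $h_i$, and all distributions with pairwise divergence at most $\Delta$. Throughout the paper, $1\leqslant K\leqslant N/2$, $\Delta\in(0,1]$, and
$$\rho=\frac{d\,\ln(N/(K\Delta))}{\ln N},\qquad \kappa=\min\{1,1200\rho\}.$$

## 4 Our Work

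**Theorem 1.** *For all $d\geqslant1$, $1\leqslant K\leqslant N/2$ and $\Delta\in(0,1]$,*
$$\tfrac1{2400}\,\Delta\min\{1,\rho\}\ \leqslant\ \mathrm{Gap}(N,K,d,\Delta)\ \leqslant\ 2400\,\Delta\min\{1,\rho\}.$$

Appendix A derives Theorem 1 from Theorems 2 and 3 below. We have not optimized the constants.

The upper bound needs models outside $\mathcal H$. Let $\mathcal H$ consist of the indicators of the points $1,\dots,N$. Let client $i$ put mass $\Delta$ on the example $(i,1)$ and the rest on $(0,0)$. Then $d=1$, the divergences equal $\Delta$, and each hypothesis has risk $\Delta$ on all clients but one. So a method that returns $K<N$ members of $\mathcal H$, such as weighted empirical risk minimizers, has gap $\Delta$ here.

### 4.1 Collaboration with Conflicting Clients

Let $q$ be a prime, $L\geqslant1$ an integer, and $R=\mathbb Z/q^L\mathbb Z$. Consider the complete $q$-ary tree whose nodes at level $k\in\{0,\dots,L\}$ are the residues modulo $q^k$. The parent of a node is its reduction modulo $q^{k-1}$. For a leaf $z\in R$, let $v_k(z)$ be its ancestor at level $k$.

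An instance is either a dummy point $\bot$ or a pair $(a,v)$, where $a\in R^d$ and $v$ is a non-root node. For $u\in R^d$, set $h_u(\bot)=0$ and
$$h_u(a,v)=1\iff v\text{ lies on the path from the root to the leaf }\langle a,u\rangle .$$

**Lemma 1.** *The class $\{h_u:u\in R^d\}$ has VC dimension at most $d$.*

Clients are indexed by $u$, and client $u$ labels its instances with $h_u$. We use two families of marginal distributions. In both, $a$ is uniform in $R^d$ and $z=\langle a,u\rangle$.

*The binary family ($q=2$).* A *descent* from a node stops there with probability $1/2$, and otherwise continues from a uniformly random child. It always stops at a leaf. Client $u$ outputs $\bot$ with probability $1-\Delta$. Otherwise it proceeds as follows.

1. With probability $1/2$ set $k=L$. Otherwise draw $k$ uniformly from $\{1,\dots,L\}$.
2. With probability $1/2$ output $(a,v_k(z))$. Otherwise output $(a,v)$, where $v$ is the endpoint of a descent from the sibling of $v_k(z)$.

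**Lemma 2.** *The binary family has pairwise divergence at most $\Delta$. For $0<\epsilon\leqslant1/100$, any model has risk at most $\epsilon\Delta$ on at most $1.2\,e^{200\epsilon L}$ clients.*

There are $2^{dL}$ clients, yet the number that one model can serve does not grow with $d$. The descents force an accurate model to follow few paths for each $a$. The extra weight on level $L$ makes different clients orthogonal.

*The wide family ($q\geqslant2/\Delta$).* Client $u$ draws $k$ uniformly from $\{1,\dots,L\}$ and outputs $(a,v)$, where $v$ is a uniformly random child of $v_{k-1}(z)$.

**Lemma 3.** *The wide family has pairwise divergence at most $\Delta$. Any model has risk below $1/(2qL)$ on at most one client.*

The two families account for the terms $\ln(N/K)$ and $\ln(1/\Delta)$ in $\rho$.

**Theorem 2.** *For all $d\geqslant1$, $1\leqslant K\leqslant N/2$ and $\Delta\in(0,1]$, there are a finite class $\mathcal H$ of VC dimension at most $d$ and $N$ clients with pairwise divergence at most $\Delta$ such that:*

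1. *each client has a hypothesis in $\mathcal H$ of risk zero;*
2. *for any models $f_1,\dots,f_K$, all but at most $1.2\sqrt{KN}$ clients satisfy $\min_k\mathcal L_i(f_k)\geqslant\Delta\min\{1,\rho\}/2400$.*

The proofs are in Appendix B. If every client has $m$ examples, then $\mathrm{upp}_i(\boldsymbol\alpha_i^\star)\leqslant2\lambda/\sqrt m$, which tends to zero as $m$ grows. On these instances, a guarantee in the style of Ding & Wang (2022) must therefore either allow this gap or declare $N-1.2\sqrt{KN}$ clients bad. Since $N-1.2\sqrt{KN}>N/7$, the lower bound also holds for the average client and for randomized methods, with an extra factor $1/7$.

### 4.2 Collaboration with Model Merging

Fix personalized models $h_1,\dots,h_N\in\mathcal H$ and any *centralized* model $h_0$. Let $\mathcal Z$ be the finite set of patterns $(h_0(x),\dots,h_N(x))$, $x\in\mathcal X$. A *correction* is a map $c:\mathcal Z\to\{0,1\}$. It defines the model $h_0\oplus c$, which flips $h_0$ on the patterns where $c=1$. Write $h_i=h_0\oplus c_i$. The family $\{c_i\}$ has VC dimension at most $d$.

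Let $\eta_i(z)$ be the decrease in $\mathcal L_i$ caused by flipping $h_0$ on the pattern $z$. It may be negative. Then $\mathcal L_i(h_0\oplus c)=\mathcal L_i(h_0)-\langle\eta_i,c\rangle$, so
$$\mathcal L_i(h_0\oplus c)-\mathcal L_i(h_i)=\langle\eta_i,c_i-c\rangle.\tag{2}$$
We call a vector $\eta_i\in\mathbb R^{\mathcal Z}$ *admissible* if $\|\eta_i\|_1\leqslant1$ and $\langle\eta_i,c_i\rangle\leqslant\Delta$. The vector of client $i$ is admissible whenever $\mathcal L_i(h_0)-\mathcal L_i(h_i)\leqslant\Delta$.

**Lemma 4.** *Let $g\geqslant8$ be even and $\gamma\in(0,1]$. Consider $n$ clients with admissible vectors, where $\ln n\geqslant35\,d\ln(g/\Delta)/\gamma$. Then there are $g/2$ of these clients and one correction $c$ such that $\langle\eta_i,c_i-c\rangle\leqslant10\gamma\Delta$ for each of them.*

Lemma 4 finds collaboration partners in every large population. Algorithm 1 applies it repeatedly.

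---

**Algorithm 1** Merging $N$ models into at most $K$

1. If $\rho>1/1200$, give $h_0$ to every client and stop.
2. Set $g=2\lceil2N/K\rceil$ and $\gamma=120\rho$.
3. While more than $K/2$ clients remain, apply Lemma 4 to them, give $h_0\oplus c$ to the $g/2$ clients found, and remove those clients.
4. Give each remaining client its own $h_i$.

---

**Theorem 3.** *Suppose $\mathcal L_i(h_0)-\mathcal L_i(h_i)\leqslant\Delta$ for all $i$. Algorithm 1 returns at most $K$ models, and the model of every client $i$ has risk at most $\mathcal L_i(h_i)+\kappa\Delta$.*

Appendix C proves Lemma 4 and Theorem 3. Algorithm 1 uses the true distributions. If a guarantee in expectation suffices, they are not needed.

**Theorem 4.** *There is a random choice of models $f_1,\dots,f_K$ and of an assignment $\sigma:\{1,\dots,N\}\to\{1,\dots,K\}$, whose law depends only on $h_0,\dots,h_N$, $K$, $d$ and $\Delta$, such that for every $i$ and every distribution $\mathcal D$,*
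$$\mathbb E\,\mathcal L_{\mathcal D}(f_{\sigma(i)})\leqslant\mathcal L_{\mathcal D}(h_i)+\kappa\max\{\Delta,\ \mathcal L_{\mathcal D}(h_0)-\mathcal L_{\mathcal D}(h_i)\}.$$

**Corollary 1.** *Suppose the pairwise divergences are at most $\Delta$. Apply Theorem 4 to $h_i=\hat h_{\boldsymbol\alpha_i^\star}$, with $h_0$ the empirical risk minimizer on the pooled sample. For each $i$, with probability at least $1-2\delta$ over the samples,*
$$\mathbb E\,\mathcal L_i(f_{\sigma(i)})-\inf_{h\in\mathcal H}\mathcal L_i(h)\leqslant\mathrm{upp}_i(\boldsymbol\alpha_i^\star)+2\kappa\Delta,$$
*where the expectation is over the merging.*

Both proofs are in Appendix D. Corollary 1 uses the same benchmark as Theorems 3 and 4 of Ding & Wang (2022). It has no bad clients and no assumption on the collaboration graph. By Theorem 2, its last term cannot be improved by more than a constant factor.

## 5 Conclusion

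We determined, up to universal constants, the worst-case gap between $K\leqslant N/2$ shared binary classifiers and $N$ personalized ones under a divergence bound. When $K$ is small, structural assumptions such as those of Ding & Wang (2022) are necessary to beat the centralized model by more than a constant factor. When $\rho$ is small, no such assumption is needed. This second regime requires $N$ to be exponential in $d$. Our merging also starts from the $N$ personalized models, so it reduces the number of deployed models and not the cost of training. We do not know whether it can be made computationally efficient.

## A Proof of Theorem 1

*Proof.* The lower bound follows from Theorem 2, with $h_i$ the hypothesis of risk zero. For the upper bound, let $h_0$ minimize $\mathcal L_1$ among $h_1,\dots,h_N$. Then
$$\mathcal L_i(h_0)\leqslant\mathcal L_1(h_0)+\Delta\leqslant\mathcal L_1(h_i)+\Delta\leqslant\mathcal L_i(h_i)+2\Delta.$$
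Apply Theorem 3 with $\min\{1,2\Delta\}$ in place of $\Delta$. This substitution does not increase $\rho$. $\square$

## B Proof of Theorem 2 and Lemmas 1–3

*Proof of Lemma 1.* Suppose $d+1$ instances are shattered. None of them is $\bot$. Write them as $(a_j,b_j)$, with $b_j$ a residue modulo $q^{k_j}$, and put $a_j'=q^{L-k_j}a_j$. Then $h_u(a_j,b_j)=1$ if and only if $\langle a_j',u\rangle=q^{L-k_j}b_j$ in $R$.

Lift the $a_j'$ to $\mathbb Z^d$. These $d+1$ vectors satisfy an integer linear relation whose coefficients have greatest common divisor one. Some coefficient, say the first, is not divisible by $q$ and so is a unit of $R$. Hence $a_1'$ is an $R$-linear combination of the others.

Let $h_u$ label all the instances $1$, and let $h_{u'}$ label only the first one $0$. Then $\langle a_j',u-u'\rangle=0$ for all $j\geqslant2$, and therefore also for $j=1$. So $h_{u'}$ labels the first instance $1$, a contradiction. $\square$

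Lemma 2 rests on a Kraft-type inequality. Let $q=2$, and let $F$ assign $0$ or $1$ to each non-root node. Let $\phi(v)$ be the mean of $F$ at the endpoint of a descent from $v$. Thus $\phi=F$ on leaves, and a node $v$ with children $v',v''$ has
$$\phi(v)=\tfrac12F(v)+\tfrac14\big(\phi(v')+\phi(v'')\big).$$
For a leaf $z$, let $\bar v_k(z)$ be the sibling of $v_k(z)$, and put
$$e_k(z)=1-F(v_k(z))+\phi(\bar v_k(z)),\qquad C(z)=\sum_{k=1}^Le_k(z).$$

**Lemma 5.** $\sum_{z}F(z)\exp(-2C(z))\leqslant1$, *where the sum is over all leaves.*

*Proof.* For a node $v$ at level $k\geqslant1$, define
$$Y(v)=\sum_{z:\,v_k(z)=v}F(z)\exp\Big(-2(1-F(v))-2\sum_{j>k}e_j(z)\Big).$$
For a node $v$ with children $v',v''$, define
$$Y^+(v)=Y(v')e^{-2\phi(v'')}+Y(v'')e^{-2\phi(v')}.$$
Then $Y(v)=e^{-2(1-F(v))}Y^+(v)$ at internal non-root nodes, and the sum in the lemma is $Y^+(\text{root})$.

We show by induction from the leaves that $Y(v)\leqslant\min\{1,2\phi(v)\}$. At a leaf, $Y=F=\phi$. Suppose the claim holds for $y'=Y(v')$ and $y''=Y(v'')$. Then
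$$Y^+(v)\leqslant y'e^{-y''}+y''e^{-y'}\leqslant\frac{y'}{1+y''}+\frac{y''}{1+y'}\leqslant1,\tag{3}$$
because both denominators are at least $y'+y''$. In particular $Y(v)\leqslant1$. If $F(v)=1$, then $2\phi(v)\geqslant1\geqslant Y(v)$. If $F(v)=0$, then
$$Y(v)\leqslant\tfrac14(y'+y'')\leqslant\tfrac12\big(\phi(v')+\phi(v'')\big)=2\phi(v).$$
This completes the induction, and Eq.(3) at the root proves the lemma. $\square$

*Proof of Lemma 2.* Every hypothesis is correct on $\bot$. So its risk on each client lies in $[0,\Delta]$, which bounds the divergences.

Fix a model $f$. Define $e_k^a$ and $C^a$ as above from $F=f(a,\cdot)$. Nodes on a client's path have label $1$, and endpoints of descents from their siblings have label $0$. Therefore
$$\mathcal L_u(f)\geqslant\frac\Delta4\,\mathbb E_a\Big[e_L^a(\langle a,u\rangle)+\frac1LC^a(\langle a,u\rangle)\Big].\tag{4}$$
Define the list
$$J_a=\{z\in R:\ e_L^a(z)=0,\ C^a(z)\leqslant100\epsilon L\}.$$
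With $s=2^{L-1}$, the sibling of the leaf $z$ is $z+s$. If $z\in J_a$, then $f(a,z)=1$ and $f(a,z+s)=0$. Hence $z+s\notin J_a$, and Lemma 5 gives $|J_a|\leqslant e^{200\epsilon L}$.

Since $e_L^a$ is a nonnegative integer and $100\epsilon\leqslant1$, the bracket in Eq.(4) is at least $100\epsilon$ whenever $\langle a,u\rangle\notin J_a$. So every client with $\mathcal L_u(f)\leqslant\epsilon\Delta$ satisfies
$$\Pr_a[\langle a,u\rangle\notin J_a]\leqslant0.04.\tag{5}$$

Give the real functions on $R^d\times R$ the inner product $(\psi,\psi')=\frac12\mathbb E_a\sum_z\psi(a,z)\psi'(a,z)$. Put
$$\chi_u(a,z)=\mathbb I[z=\langle a,u\rangle]-\mathbb I[z=\langle a,u\rangle+s],\qquad\psi(a,z)=\mathbb I[z\in J_a]-\mathbb I[z+s\in J_a].$$
Then
$$(\chi_u,\chi_{u'})=\Pr_a[\langle a,u-u'\rangle=0]-\Pr_a[\langle a,u-u'\rangle=s].$$
For $u\neq u'$, the variable $\langle a,u-u'\rangle$ is uniform on a nonzero subgroup of $R$, and every such subgroup contains both $0$ and $s$. So the $\chi_u$ are orthonormal.

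We have $(\psi,\psi)=\mathbb E_a|J_a|\leqslant e^{200\epsilon L}$ and $(\psi,\chi_u)=\mathbb E_a\psi(a,\langle a,u\rangle)$. The latter is at least $0.92$ whenever Eq.(5) holds. By Bessel's inequality, the number of such clients is at most $e^{200\epsilon L}/0.92^2\leqslant1.2\,e^{200\epsilon L}$. $\square$

*Proof of Lemma 3.* For fixed $a$, a hypothesis labels at most one child of any node with $1$. So the risk of every hypothesis on every client is at most $2/q\leqslant\Delta$, which bounds the divergences.

Let $u\ne u'$, and let $k$ be least with $u\not\equiv u'\pmod{q^k}$. Conditioned on drawing level $k$, the two clients have the same marginal distribution. With probability $1-1/q$ over $a$, their paths differ at level $k$. In that case their labels differ on two of the $q$ children. Thus every model $f$ satisfies
$$\mathcal L_u(f)+\mathcal L_{u'}(f)\geqslant\frac1L\Big(1-\frac1q\Big)\frac2q\geqslant\frac1{qL}.\qquad\square$$

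*Proof of Theorem 2.* Write $\rho=\rho_1+\rho_2$, where $\rho_1=d\ln(N/K)/\ln N$ and $\rho_2=d\ln(1/\Delta)/\ln N$. For a prime $q$, take $L=\lceil\ln N/(d\ln q)\rceil$ and keep any $N$ of the $q^{dL}$ clients. Note that
$$\frac1L\geqslant\min\Big\{1,\frac{d\ln q}{2\ln N}\Big\}.$$

If $\rho_1\geqslant\rho/2$, use the binary family with $\epsilon=\min\{1/100,\ \ln(N/K)/(400L)\}$. By Lemma 2, $K$ models give risk at most $\epsilon\Delta$ to at most $1.2K\sqrt{N/K}=1.2\sqrt{KN}$ clients. Since $N/K\geqslant2$,
$$\epsilon\geqslant\frac{\ln2}{800}\min\{1,\rho_1\}\geqslant\frac{\min\{1,\rho\}}{2400}.$$

Otherwise $\rho_2\geqslant\rho/2$. Use the wide family with a prime $q\in[2/\Delta,4/\Delta]$, which exists by Bertrand's postulate. By Lemma 3, all but $K\leqslant1.2\sqrt{KN}$ clients have risk at least
$$\frac1{2qL}\geqslant\frac\Delta8\min\{1,\rho_2/2\}\geqslant\frac{\Delta\min\{1,\rho\}}{32}$$
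under each of the $K$ models. $\square$

## C Proof of Theorem 3 and Lemma 4

Let $\Omega=\mathcal Z\times[0,\infty)$. For $U\subseteq\Omega$, let $|U|$ denote the product of counting measure and Lebesgue measure. Put $X_{ij}=\{(z,s)\in\Omega:c_i(z)\ne c_j(z)\}$.

**Lemma 6.** *Let $|U|\leqslant m$ and $0<\xi\leqslant m$. Any set of clients can be split into at most $(60m/\xi)^d$ parts such that $|U\cap X_{ij}|\leqslant\xi$ for all $i,j$ in the same part.*

*Proof.* If $|U|\leqslant\xi$, one part suffices. Otherwise, project the normalized measure on $U$ to $\mathcal Z$. Haussler (1995) proved the following for any probability measure and $\beta\in(0,1]$: a class of VC dimension at most $d$ has at most $e(d+1)(2e/\beta)^d$ members that pairwise disagree with probability greater than $\beta$. Take a maximal such family with $\beta=\xi/(2|U|)$, and assign each client to a nearest member. The bound follows from $e(d+1)\leqslant(2e)^d$ and $8e^2<60$. $\square$

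*Proof of Lemma 4.* Put $\epsilon=\gamma\Delta$ and $\Lambda=\ln(g/\Delta)>2$. Let $A_i=\{(z,s)\in\Omega:s<\eta_i(z)\}$, so that $|A_i|\leqslant1$. Let $B_0$ be the set of points that lie in more than $n\Delta/(4g)$ of the sets $A_i$. Then $|B_0|\leqslant4g/\Delta$. Call client $i$ *rich* if $|A_i\setminus B_0|\geqslant2\Delta$.

We will twice use the following fact. If $G$ is a uniform $g$-subset of a set $S$, then, given $i\in G$, each other element of $S$ belongs to $G$ with probability at most $g/|S|$.

**Case 1: at least $n/2$ clients are rich.** Let $Z_i$ be the projection of $A_i\setminus B_0$ to $\mathcal Z$. Each $z$ lies in at most $n\Delta/(4g)$ of the $Z_i$. To see this, choose a witness $(z,s_i)\in A_i\setminus B_0$ for each such $i$. The witness with the smallest $s_i$ is outside $B_0$ and belongs to all of these $A_i$.

Let $G$ be a uniform $g$-subset of the rich clients, which is possible because $n/2\geqslant g$. Let $c$ be the indicator of $\bigcup_{j\in G}Z_j$. For $i\in G$, the entries of $\eta_i$ on $Z_i$ are positive and sum to at least $2\Delta$. Hence
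$$\langle\eta_i,c\rangle\geqslant2\Delta-\ell_i,\qquad\text{where }\ \ell_i=\sum_{z:\,\eta_i(z)<0}|\eta_i(z)|\,c(z).$$
Given $i\in G$, a pattern with $\eta_i(z)<0$ has $c(z)=1$ with probability at most $\frac{n\Delta}{4g}\cdot\frac{g}{n/2}=\Delta/2$. So for some $G$ the average of $\ell_i$ over $G$ is at most $\Delta/2$. At least half of its members have $\ell_i\leqslant\Delta$. For them $\langle\eta_i,c\rangle\geqslant\Delta\geqslant\langle\eta_i,c_i\rangle$, as required.

**Case 2: at least $n/2$ clients are not rich.** Discard the rich clients. Define the *demand* and the *objection* of client $i$ by
$$P_i=\{(z,s)\in A_i:c_i(z)=1\},\qquad O_i=\{(z,s)\in\Omega:c_i(z)=0,\ s<-g\,\eta_i(z)\}.$$
Then
$$|P_i\setminus B_0|\leqslant2\Delta,\qquad|O_i|\leqslant g,\qquad P_i\cap O_j\subseteq X_{ij}.\tag{6}$$

*Step 1: the cost of a group.* For any set $G$ of $g$ clients, there is a correction $c$ with
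$$\sum_{i\in G}\big[\langle\eta_i,c_i-c\rangle\big]_+\leqslant\sum_{i\in G}\Big|P_i\cap\bigcup_{j\in G}O_j\Big|.\tag{7}$$
Indeed, fix $z$. Let $p_i$ and $o_i$ be the lengths of the fibers of $P_i$ and $O_i$ over $z$, and let $o=\max_{j\in G}o_j$. The positive part of $\eta_i(z)(c_i(z)-c(z))$ is $p_i$ if $c(z)=0$, and it is $o_i/g$ if $c(z)=1$. With the better choice of $c(z)$, the sum over $G$ is at most $\min\{\sum_ip_i,o\}\leqslant\sum_i\min\{p_i,o\}$. Summing over $z$ gives Eq.(7).

*Step 2: refinement.* Apply Lemma 6 with $U=B_0$, $m=4g/\Delta$ and $\xi=\epsilon/g$. Let $S_0$ be the largest part. Then
$$\ln\frac n{|S_0|}\leqslant\ln2+d\ln\frac{240g^2}{\gamma\Delta^2}\leqslant\frac{6d\Lambda}\gamma.\tag{8}$$
Draw a client $I$ uniformly from $S_0$. We construct sets of clients $S_0\supseteq S_1\supseteq\cdots$ containing $I$, and regions $B_0\subseteq B_1\subseteq\cdots$.

In round $t\geqslant1$, let $\bar P(\omega)$ and $\bar O(\omega)$ be the fractions of $i\in S_{t-1}$ with $\omega\in P_i$ and $\omega\in O_i$, respectively. Stop if
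$$\int_{\Omega\setminus B_{t-1}}\bar P\min\{1,g\bar O\}\leqslant2\epsilon.\tag{9}$$
Otherwise, use $\min\{1,g\bar O\}=\int_0^1\mathbb I[g\bar O>\theta]\,d\theta$ and $\int_0^1\theta^{-1/2}d\theta=2$. They show that for some $\theta\in(0,1)$, the region
$$E_t=\{\omega\notin B_{t-1}:g\bar O(\omega)>\theta\}$$
satisfies $\int_{E_t}\bar P>\epsilon/\sqrt\theta$. Set $B_t=B_{t-1}\cup E_t$ and
$$w_t=\frac1\epsilon\int_{E_t}\Big(\bar P+\frac\Delta g\bar O\Big).$$
Then $w_t\geqslant\theta^{-1/2}\geqslant1$, and
$$|E_t|\leqslant\frac g\theta\int_{E_t}\bar O\leqslant g^2\gamma\,w_t^3.$$

Let $b_t$ be the largest power of two dividing $t$. The *block* of $t$ is $\{t-b_t+1,\dots,t\}$. Let $U_t$ be the union of the $E_s$ over this block, and let $W_t\geqslant b_t$ be the sum of the $w_s$ over it. Apply Lemma 6 to $S_{t-1}$ with $U=U_t$, $m=g^2\gamma W_t^3$ and $\xi=\epsilon/(gb_t)$. This gives at most $(60g^3W_t^4/\Delta)^d$ parts. Let $S_t$ be the part containing $I$.

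We choose $\theta$ and the partition as functions of the history $S_0,\dots,S_{t-1}$. Given this history, $I$ is uniform on $S_{t-1}$. The $E_t$ are disjoint nonempty members of the finite algebra generated by the sets $A_i,P_i,O_i$. So the number $T$ of completed rounds is bounded.

*Step 3: some final set is large.* Let $W=\sum_{t\leqslant T}w_t$. Given the history, $\epsilon w_t$ is the expectation of $|P_I\cap E_t|+(\Delta/g)|O_I\cap E_t|$. The $E_t$ are disjoint and avoid $B_0$, so Eq.(6) gives
$$\mathbb EW\leqslant3\Delta/\epsilon=3/\gamma.$$

Next, $\ln W_t\leqslant\ln b_t-1+W_t/b_t$. We have $\sum_{t\leqslant T}\log_2b_t=\sum_{j\geqslant1}\lfloor T/2^j\rfloor\leqslant T$. Distinct blocks of equal length are disjoint, so $\sum_tW_t/b_t\leqslant W\sum_{j\geqslant0}2^{-j}=2W$. Hence $\sum_t\ln W_t\leqslant2W$.

The conditional expectation of $\ln(|S_{t-1}|/|S_t|)$ is the entropy of the partition in round $t$, which is at most the logarithm of the number of parts. Using $T\leqslant W$ and $\Lambda>2$, we get
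$$\mathbb E\ln\frac{|S_0|}{|S_T|}\leqslant d\,(\ln60+3\Lambda+8)\,\mathbb EW\leqslant\frac{28d\Lambda}\gamma.$$
Together with Eq.(8) and $\ln n\geqslant35d\Lambda/\gamma$, this shows that some outcome has $\ln|S_T|\geqslant\Lambda\geqslant\ln g$. Fix such an outcome.

*Step 4: choosing the group.* By the binary expansion of $T$, the set $\{1,\dots,T\}$ is a union of blocks of distinct lengths. So all $i,j\in S_T$ satisfy
$$|B_T\cap X_{ij}|\leqslant\frac\epsilon g+\frac\epsilon g\sum_{k\geqslant0}2^{-k}=\frac{3\epsilon}g.$$
Let $G$ be a uniform $g$-subset of $S_T$. By Eq.(6), the part of $P_i\cap\bigcup_{j\in G}O_j$ inside $B_T$ has measure at most $3\epsilon$ for every $i\in G$.

Given $i\in G$, a point $\omega\in P_i$ is not in $O_i$. It therefore lies in $\bigcup_{j\in G}O_j$ with probability at most $\min\{1,g\bar O(\omega)\}$, where $\bar O$ refers to $S_T$. By the stopping rule in Eq.(9), the parts outside $B_T$ have expected average measure at most $2\epsilon$.

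Thus for some $G$ the right-hand side of Eq.(7) is at most $5\epsilon g$. At least half of the members of this $G$ have $\langle\eta_i,c_i-c\rangle\leqslant10\epsilon$. $\square$

*Proof of Theorem 3.* If $\rho>1/1200$, then $\kappa=1$ and the zero correction suffices. Otherwise let $r=N/K\geqslant2$. Then $\gamma=120\rho\leqslant1$ and $8\leqslant g\leqslant5r$, so $\ln(g/\Delta)\leqslant3.4\ln(r/\Delta)$. Also $\ln r\leqslant\rho\ln N$. While $n>K/2\geqslant N/r^2$ clients remain,
$$\frac{35\,d\ln(g/\Delta)}\gamma\leqslant\frac{119}{120}\ln N\leqslant(1-2\rho)\ln N\leqslant\ln n.$$
So Lemma 4 applies. By Eq.(2), each removed client has gap at most $10\gamma\Delta=\kappa\Delta$. The loop creates at most $N/(g/2)\leqslant K/2$ models. The last step creates at most $K/2$ more, and their clients have gap zero. $\square$

## D Proof of Theorem 4 and Corollary 1

*Proof of Theorem 4.* A *merging* is a tuple $(c_1',\dots,c_N')$ of corrections with at most $K$ distinct entries. There are finitely many mergings. For $\eta\in\mathbb R^{\mathcal Z}$, put
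$$\pi_i(\eta)=\max\{\langle\eta,c_i\rangle,\ \Delta\|\eta\|_1\}.$$
This function is convex and positively homogeneous.

Let $\eta_1,\dots,\eta_N$ be arbitrary. Multiplying each nonzero $\eta_i$ by $\Delta/\pi_i(\eta_i)$ makes all the vectors admissible, and admissibility is all that the proof of Theorem 3 uses. So some merging satisfies
$$\langle\eta_i,c_i-c_i'\rangle\leqslant\kappa\,\pi_i(\eta_i)\quad\text{for all }i.\tag{10}$$

For a probability distribution $\nu$ on mergings and vectors with $\|\eta_i\|_1\leqslant1$, define
$$\Phi(\nu,\boldsymbol\eta)=\sum_{i=1}^N\Big(\mathbb E_\nu\langle\eta_i,c_i-c_i'\rangle-\kappa\,\pi_i(\eta_i)\Big).$$
Both domains are compact and convex. The function $\Phi$ is continuous, affine in $\nu$ and concave in $\boldsymbol\eta$. By Eq.(10) and the minimax theorem, a single $\nu$ has $\Phi(\nu,\boldsymbol\eta)\leqslant0$ for all $\boldsymbol\eta$.

Draw a merging from $\nu$ and give client $i$ the model $h_0\oplus c_i'$. Given $i$ and $\mathcal D$, let $\eta_i$ be the vector defined by $\mathcal D$ as in Section 4.2, and set the other vectors to zero. Then $\pi_i(\eta_i)\leqslant\max\{\mathcal L_{\mathcal D}(h_0)-\mathcal L_{\mathcal D}(h_i),\Delta\}$, and the claim follows from Eq.(2). $\square$

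*Proof of Corollary 1.* Let $V=\mathrm{upp}_i(\boldsymbol\alpha_i^\star)$. By the Cauchy–Schwarz inequality, $\sum_j\alpha_j^2/m_j\geqslant1/M$ on the simplex, so $V\geqslant2\lambda/\sqrt M$.

Let $x$ and $x_0$ be the excess risks of $h_i$ and $h_0$ on client $i$. Apply Eq.(1) to $\boldsymbol\alpha_i^\star$ and to the pooled weights $m_j/M$. With probability at least $1-2\delta$, we have $x\leqslant V$ and $x_0\leqslant2\Delta+V$. On this event, Theorem 4 bounds the expected excess risk of $f_{\sigma(i)}$ by
$$\max\{x+\kappa\Delta,\ (1-\kappa)x+\kappa x_0\}\leqslant V+2\kappa\Delta.\qquad\square$$
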